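# Estimation of the average derivative in a single-index model with a rough design

Claude

*Autonomous unpublished manuscript*

**Running title:** Average derivatives with rough designs.

**Keywords:** single-index model, average derivative, Fisher information, projections, exceptional sets, efficient estimation.

**AMS Subject Classification.** Primary 62G05; Secondary 62G20, 28A78, 44A12.

**Abstract.** We estimate the whole average derivative vector, length included, in a single-index model whose design density is compactly supported and only square integrable. If $d\ge5$, efficient $\sqrt n$-consistent estimation is possible at almost every index. The exceptional indices have Hausdorff dimension at most 4, and this bound is attained. For $d=2,3,4$ the best rate that can be guaranteed at almost every index is $n^{-(d+1)/(d+7)}$, up to logarithms. The results rest on a projection theorem for Fisher information.

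## 1 Introduction

Consider independent observations $(X_i,Y_i)$ with

$$Y_i=f(X_i)+\varepsilon_i,\qquad i=1,\dots,n, \tag{1.1}$$

where the $X_i$ have an unknown density $p$ on $[-1,1]^d$, $d\ge2$. The regression function has the single-index form

$$f(x)=g(x^T\theta^*), \tag{1.2}$$

with an unknown link $g$ and an unknown unit vector $\theta^*$. Its *average derivative* is

$$\beta=E\nabla f(X)=b\,\theta^*,\qquad b=Eg'(X^T\theta^*).$$

The direction of $\beta$ gives the ratios of the mean effects of the regressors. To know their size one also needs the length $b$.

Hristache, Juditsky and Spokoiny, 1998 estimate the sample version $\beta^*=n^{-1}\sum\nabla f(X_i)$ by iterated local linear fits and then normalize. They obtain the direction at the rate $n^{-1/2}$ with no smoothness of the design. The length is discarded, and their analysis uses a norm that damps it. For windows of thickness $h$ along the index, their bound on that component is of order $h+1/(h\sqrt n)$, which is never better than $n^{-1/4}$. We ask whether the index structure also allows the length to be estimated at the parametric rate without a smooth design. Since $\beta^*-\beta=O_P(n^{-1/2})$, the question is the same for both vectors.

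The classical estimators of $\beta$ integrate by parts in $\mathbb R^d$ and need a differentiable density that vanishes on the boundary (Härdle and Stoker, 1989; Newey and Stoker, 1993). Later methods relax the conditions on estimating the score $\nabla p/p$ (see, e.g., Klyne and Shah, 2023). The augmented minimax linear estimator of Hirshberg and Wager, 2021 needs only a square integrable Riesz representer for the functional. Its existence is still an assumption, and without structure on $f$ it fails even for the uniform design on the cube. Hirshberg and Wager, 2018 treat average derivatives in single-index models, but with a known link.

A separate literature shows that projections are smoother than the measure projected, outside small sets of directions (Falconer, 1982; Peres and Schlag, 2000). These results concern Sobolev norms, whereas our problem is governed by Fisher information, which is sensitive to the places where a density is small. Bobkov, Chistyakov and Götze, 2014 showed that a sum of three independent variables with densities of bounded variation has finite Fisher information. We assume neither independence nor bounded variation.

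We construct one estimator that attains the optimal rate at every pair $(p,\theta^*)$ with $p\in L^2$, and that is efficient whenever this rate is $n^{-1/2}$. We then find how the rate depends on the index. The table gives the best exponent $\alpha$ in a rate $n^{-\alpha}$ valid for every design in the class and almost every index. Its last column gives the largest Hausdorff dimension of the set where the rate $n^{-1/2}$ is unattainable.

| Design density | $d=2$ | $d=3$ | $d=4$ | $d\ge5$ | Exceptional set |
|---|---|---|---|---|---|
| square integrable | $1/3$ | $2/5$ | $5/11$ | $1/2$ | $\min(4,d-1)$ |
| bounded above and below on the cube | $3/8$ | $1/2$ | $1/2$ | $1/2$ | $\min(2,d-1)$ |

Thus the guaranteed rate improves as the dimension grows. In the worst direction, however, the exponent $1/4$ cannot be improved even for the second class.

Section 2 presents the estimator and Section 3 the theorems. Section 4 gives explicit formulas and examples, and Section 5 contains the proofs.

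## 2 Algorithm description

### 2.1 The idea

This subsection is informal. Let $p_\theta$ be the density of $X^T\theta$, and put $T=X^T\theta^*$ and $q=p_{\theta^*}$. If $q$ has a square integrable score $\rho=-q'/q$, then $b=E\rho(T)Y$. So what matters is the Fisher information of one projection of $p$.

In almost every direction, a projection of an $L^2$ density has $(d-1)/2$ derivatives in $L^2$. Where $q$ is bounded below, one derivative controls $\int q'^2/q$, which suggests the threshold $d=3$. In general $q$ may be small anywhere. Two derivatives and nonnegativity then suffice, which suggests $d=5$.

The second derivative is really needed. Place about $1/h$ balls of radius $h$ along a segment and give them total mass $h^{(d-1)/2}$. This has bounded $L^2$ norm. Its typical projection is a comb with Fisher information of order $h^{(d-1)/2}h^{-2}=h^{(d-5)/2}$.

No smoothness of $\rho$ is available, so we do not estimate it by smoothing. Following Hirshberg and Wager, 2021, we choose weights that make integration by parts nearly exact on the sample.

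### 2.2 Estimation procedure

Let $H=H^2(\mathbb R)$ with norm $\|u\|^2=\int(u^2+2u'^2+u''^2)$. Let $k_t$ and $\dot k_t$ be the elements of $H$ representing $u\mapsto u(t)$ and $u\mapsto u'(t)$. Let $\Theta_n$ be a maximal $n^{-1/2}$-separated subset of the unit sphere. The constants $L$ and $G_0$ are those of Assumption 3 below.

We set aside an auxiliary sample whose size tends to infinity and is $o(n)$. From now on $n$ is the number of remaining observations.

**Algorithm 1.**

1. *Pilot direction.* For $\theta\in\Theta_n$ form the compact convex set
$$\mathcal C_\theta=\Big\{\big(u(X_i^T\theta)\big)_{i\le n}:\ \|u\|\le L,\ n^{-1}\textstyle\sum_iu'(X_i^T\theta)\ge G_0/2\Big\},$$
and discard $\theta$ if it is empty. For each unordered pair $\theta,\theta'$ fix closest points $y\in\mathcal C_\theta$, $y'\in\mathcal C_{\theta'}$. Say that $\theta'$ *beats* $\theta$ if $|Y-y'|\le|Y-y|$. Let $\tilde\theta$ minimize $\operatorname{rad}(\theta)=\max\{|\theta'-\theta|:\theta'\text{ beats }\theta\}$.

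2. *Pilot link.* Let $\tilde g$ be a least squares fit of $u(x^T\tilde\theta)$ to the auxiliary sample over $\|u\|\le L$.

3. *Weights.* Put $t_i=X_i^T\tilde\theta$, $Su=(u(t_i))_{i\le n}$, $A=(I+SS^*)^{-1}$ and $\ell=\sum_i\dot k_{t_i}$. Set $w=AS\ell$. This vector minimizes
$$|w|^2+\|\ell-S^*w\|^2. \tag{2.1}$$

4. *Direction.* Let $Z$ have rows $\tilde g'(t_i)X_i^T(I-\tilde\theta\tilde\theta^T)$. With $^+$ denoting the pseudo-inverse, set
$$\hat v=(Z^TAZ)^+Z^TAY,\qquad \hat\theta=(\tilde\theta+\hat v)/|\tilde\theta+\hat v|.$$

5. *Length.* Set
$$\hat b=\frac1n\sum_i\Big\{\tilde g'(X_i^T\hat\theta)+w_i\big(Y_i-\tilde g(X_i^T\hat\theta)\big)\Big\},\qquad\hat\beta=\hat b\,\hat\theta.$$

## 3 Main results

**Assumption 1.** The $X_i$ are i.i.d. with a density $p\in L^2$ that vanishes outside $[-1,1]^d$.

**Assumption 2.** The $\varepsilon_i$ are i.i.d. $\mathcal N(0,\sigma^2)$, $\sigma>0$, and independent of the design.

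**Assumption 3.** The link belongs to $\mathcal G=\{g:\|g\|\le L,\ Eg'(T)\ge G_0\}$, where $L,G_0>0$ are given.

Only the values of $g$ on $[-R,R]$, $R=\sqrt d$, matter. A link with bounded second derivative may therefore be regarded as an element of $H$.

Define

$$\omega_\theta(\delta)=\sup\Big\{\int u'p_\theta:\ \|u\|\le1,\ \int u^2p_\theta\le\delta^2\Big\},\qquad r_n(\theta)=\omega_\theta(n^{-1/2}).$$

By rescaling $u$, the ratio $\omega_\theta(\delta)/\delta$ increases as $\delta\downarrow0$ to $\mathcal I(\theta)^{1/2}$, where

$$\mathcal I(\theta)=\sup\Big\{\Big(\int u'p_\theta\Big)^2:\ u\in H,\ \int u^2p_\theta\le1\Big\}.$$

This is the Fisher information of $p_\theta$. It equals $\int p_\theta'^2/p_\theta$ if $p_\theta$ is absolutely continuous and is infinite otherwise (Huber, 1981, Section 4.4). Hence $r_n(\theta)\ge cn^{-1/2}$ always, and $r_n(\theta)=O(n^{-1/2})$ exactly when $\mathcal I(\theta)<\infty$.

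Put

$$\mu(t)=E(X\mid T=t),\qquad U=g'(T)(X-\mu(T)),\qquad J=EUU^T.$$

When $\mathcal I(\theta^*)<\infty$, put also $\Lambda(u)=E[(u''-\rho u')(T)X]$.

**Theorem 1** *Let Assumptions 1–3 hold.*

1. *$|\hat\beta-\beta|=O_P(r_n(\theta^*))$, uniformly in $g\in\mathcal G$.*

2. *If $\mathcal I(\theta^*)<\infty$, then*
$$\hat\beta-\beta=\frac1n\sum_i\big\{\nabla f(X_i)-\beta+\psi(X_i)\varepsilon_i\big\}+o_P(n^{-1/2}),$$
*where $\psi(X)=\rho(T)\theta^*+(bI+\theta^*\Lambda(g)^T)J^+U$. The summand is the efficient influence function for $\beta$ when $\theta^*$, $g\in H$ and $p$ are unknown.*

3. *For every $\eta>0$ and every estimator $\check\beta$, even one that uses $p$ and $\theta^*$,*
$$\sup_{\|g_1-g\|\le\eta}P_{g_1}\big(|\check\beta-\beta(g_1)|\ge\eta\,r_n(\theta^*)/4\big)\ge\tfrac14e^{-\eta^2/(2\sigma^2)}.$$

So $r_n(\theta^*)$ is the optimal rate. The next two theorems describe it as a function of the index. We write $\dim$ for Hausdorff dimension.

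**Theorem 2** *Let $p$ range over the densities of Assumption 1.*

1. *If $d\ge5$, then*
$$\int_{S^{d-1}}\mathcal I(\theta)^2\,d\theta\le C_d\int p^2,\qquad \dim\{\theta:\mathcal I(\theta)=\infty\}\le4 .$$

2. *For each $d\ge5$ there is $p$ for which this dimension equals 4.*

3. *If $d=3$ or $4$, then $r_n(\theta)=O(n^{-(d+1)/(d+7)})$ for almost every $\theta$. For $d=2$ the same holds with an extra factor $\log n$.*

4. *For each $d\in\{2,3,4\}$ there is $p$ such that $r_n(\theta)\ge n^{-(d+1)/(d+7)}(\log n)^{-C}$ for every $\theta$ and all large $n$.*

**Theorem 3** *Let $p$ be bounded above and away from zero on the cube. For $1/4\le\alpha\le1/2$ let $E_\alpha$ be the set of $\theta$ at which $r_n(\theta)$ is not $O(n^{-\alpha})$.*

1. *$E_{1/4}$ is empty, $\dim E_\alpha\le8\alpha-2$, and $E_\alpha$ has measure zero if $8\alpha-2\le d-1$.*

2. *For each $\alpha>1/4$ there is such a $p$ with $\dim E_\alpha=\min(8\alpha-2,d-1)$. If $d=2$ and $\alpha>3/8$, it can be chosen so that $E_\alpha$ contains an arc.*

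### 3.1 Comments

Theorem 2 is quantitative: for $d\ge5$, the directions with $\mathcal I(\theta)>t$ have measure $O(t^{-2})$. The exceptional sets constructed below are nevertheless dense in an open subset of the sphere. The rate $n^{-1/2}$ therefore need not be uniform over any fixed neighborhood of $\theta^*$.

A smoother link does not change the thresholds. If $\mathcal I(\theta^*)=\infty$, there are $u\in C_c^\infty$ with $\int u^2q\le1$ and $\int u'q$ arbitrarily large. The alternatives $g+u/\sqrt n$ then exclude the parametric rate.

The projection theorem extends to singular laws. For $d\ge6$, the average of $\int p_\theta''^2$ over the sphere is a constant multiple of the energy $E|X_1-X_2|^{-5}$ (Mattila, 2015, Chapter 3). By Lemma 5 below, every law on the cube satisfies

$$\int\mathcal I(\theta)^2d\theta\le C_dE|X_1-X_2|^{-5}.$$

We do not settle the intermediate class of densities that are bounded above only. For this class $\mathcal I$ is finite almost everywhere when $d\ge5$, and it can be infinite everywhere when $d\le3$ (Section 4). The case $d=4$ remains open, since our example there is unbounded.

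## 4 Implementation and examples

The reproducing kernel of $H$ is $k_t(s)=\frac14(1+|s-t|)e^{-|s-t|}$. Thus

$$(SS^*)_{ij}=k_{t_i}(t_j),\qquad (S\ell)_i=\tfrac14\sum_j(t_i-t_j)e^{-|t_i-t_j|}.$$

Steps 3–5 need one $n\times n$ matrix factorization and no bandwidth.

Step 1 is a tournament of tests in the manner of Birgé, 2006, and it solves $O(n^{d-1})$ convex programs. We use it to cover every design in Assumption 1. Any $\sqrt n$-consistent direction, rounded to $\Theta_n$, can replace it. In particular one can use the estimator of Hristache et al., 1998 when its design conditions hold.

For the uniform design on the unit ball, $p_\theta(t)$ is proportional to $(1-t^2)_+^{(d-1)/2}$. The parametric rate is then attainable at every index if $d\ge4$ and at none if $d\le3$.

For the uniform design on the cube, let $\theta$ have $j$ nonzero coordinates. Then $p_\theta$ is piecewise polynomial and vanishes to order $j-1$ at the ends of its support. The parametric rate is attainable exactly when $j\ge3$.

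## 5 Proofs

Constants $c,C$ may change from line to line. We write $\|\cdot\|_2$ for the Lebesgue $L^2$ norm and $\|u\|_q^2=\int u^2q$. For a function $\varphi$ on $\mathbb R^d$, let $\varphi_\theta$ be the density of the image of $\varphi(x)dx$ under $x\mapsto x^T\theta$. Its Fourier transform is $\hat\varphi(t\theta)$.

The first lemma is a form of the estimates of Falconer, 1982 and Peres and Schlag, 2000.

**Lemma 1** *Let $\varphi\in L^2$ be supported in a fixed ball. Let $\nu$ be a measure on the sphere with $\nu(B(\theta,r))\le r^s$ for all $\theta$ and $r>0$, where $s\ge0$. Then $\int\|\varphi_\theta\|^2_{H^{s/2}}\,d\nu\le C\|\varphi\|_2^2$.*

**Proof:** Take $\chi\in C_c^\infty$ equal to 1 on the ball. By the Cauchy–Schwarz inequality, $|\hat\varphi|^2\le C|\hat\varphi|^2*|\hat\chi|$. Let $M$ be the image of $(1+|t|)^sdt\,d\nu(\theta)$ under $(t,\theta)\mapsto t\theta$.

A unit ball at distance $r\ge2$ from the origin confines $|t|$ to an interval of length 2, and $\theta$ to two caps of radius $C/r$. So $M$ is uniformly bounded on unit balls, and $\sup_y\int|\hat\chi(\xi-y)|\,dM(\xi)\le C$. Fubini's theorem gives $\int|\hat\varphi|^2dM\le C\|\varphi\|_2^2$. ∎

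With $s=0$ this gives $\|\varphi_\theta\|_2\le C\|\varphi\|_2$ for every $\theta$. A multiple of surface measure is admissible when $s\le d-1$. By Frostman's lemma, every Borel set of dimension greater than $s$ carries a nonzero admissible measure.

### 5.1 Proof of Theorem 1

For $u\in H$,

$$|u|,\,|u'|\le\|u\|/2,\qquad|u'(s)-u'(t)|\le\|u\|\,|s-t|^{1/2}. \tag{5.1}$$

The unit ball of $H$ is compact in $C^1[-R,R]$, with metric entropy $O(1/\eta)$ at scale $\eta$ (Birman and Solomjak, 1967). So the functions $u(x^T\theta)$ and $u'(x^T\theta)$, with $\|u\|\le L$ and $|\theta|=1$, form bounded Donsker classes. So do their products with each other and with fixed bounded functions (van der Vaart, 1998, Theorem 19.5). Their empirical means therefore converge uniformly at the rate $O_P(n^{-1/2})$. We call this the *uniform law*.

Write $T_i=X_i^T\theta^*$ and $\Gamma(u)=E[u''(T)X]$.

**Lemma 2** *Uniformly in $\|u\|\le1$, as $\theta\to\theta^*$,*

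$$E|u'(X^T\theta)-u'(T)|\le C|\theta-\theta^*|,\qquad E\{u'(X^T\theta)-u'(T)\}=\Gamma(u)^T(\theta-\theta^*)+o(|\theta-\theta^*|).$$

*For each fixed $M$, uniformly also in $|\theta-\theta^*|\le M/\sqrt n$,*

$$\sum_i\{u'(X_i^T\theta)-u'(T_i)\}=n\Gamma(u)^T(\theta-\theta^*)+o_P(\sqrt n).$$

**Proof:** For compactly supported $\varphi\in L^2$, the map $\theta\mapsto\varphi_\theta$ is bounded and continuous from $\{1/2\le|\theta|\le1\}$ into $L^2$. This is clear for smooth $\varphi$ and follows in general from Lemma 1 with $s=0$.

Write the increment of $u'$ as an integral of $u''$ along the segment from $\theta^*$ to $\theta$. Taking $\varphi=p$ and $\varphi=x_jp$ gives the first two claims. The third follows from the second and the asymptotic equicontinuity of the empirical process. ∎

Let $\Sigma$ be the support of the law of $T$. It has no isolated points. Let $H_0$ be the closed span of $\{k_t:t\in\Sigma\}$. If $u\perp H_0$, then $u=u'=0$ on $\Sigma$ and $u''=0$ almost everywhere on $\Sigma$. So $H_0$ contains $\dot k_t$ for $t\in\Sigma$, and it contains the representers of the coordinates of $\Gamma$ and $\Lambda$. Moreover,

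$$\|v_n\|=O(1),\ \|v_n\|_q\to0\ \Longrightarrow\ \langle v_n,\cdot\rangle\to0\text{ uniformly on compact subsets of }H_0, \tag{5.2}$$

because every weak limit point of $v_n$ vanishes on $\Sigma$.

The matrix $J$ has kernel $\mathbb R\theta^*$. Indeed $U\perp\theta^*$ and $P(g'(T)\neq0)>0$, while for $0\neq v\perp\theta^*$ the graph $\{x:v^Tx=v^T\mu(x^T\theta^*)\}$ has Lebesgue measure zero.

**Proposition 1** *$\tilde\theta-\theta^*=O_P(n^{-1/2})$, uniformly in $g\in\mathcal G$.*

With probability close to one, $\tilde\theta$ thus lies among a bounded number of points of $\Theta_n$. As in Le Cam's discretization argument, it suffices to study Steps 2–5 with $\tilde\theta$ replaced by a deterministic sequence $\theta_n=\theta^*+O(n^{-1/2})$.

To obtain uniformity, let the true link be any sequence $g_n\in\mathcal G$. Passing to subsequences, we may assume that $g_n$ converges weakly to some $g\in\mathcal G$. Least squares over a class that is compact in the uniform norm is consistent, so $\|\tilde g-g\|_q\to0$ in probability. Now $\tilde g$ is independent of the main sample, and we may treat it as a deterministic sequence with this property. By (5.2), $\tilde g'$ and $g_n'$ converge to $g'$ uniformly on $\Sigma$.

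Let $\mathbf U$ be the matrix with rows $g'(T_i)(X_i-\mu(T_i))^T$. A superscript $j$ denotes a column or coordinate. Write $r_n=r_n(\theta^*)$.

**Proposition 2** *In this setting:*

1. *$|w|^2+\|\ell-S^*w\|^2=O_P(n^2r_n^2)$;*
2. *if $\mathcal I(\theta^*)<\infty$, then $\sum_i(w_i-\rho(T_i))^2+\|\ell-S^*w\|^2=o_P(n)$;*
3. *$|AZ^j-\mathbf U^j|^2+\|S^*AZ^j\|^2=o_P(n)$ for each $j$.*

Both propositions are proved in Section 5.2. We first deduce the theorem.

*The direction.* The component of $\theta^*-\theta_n$ along $\theta_n$ is $O(1/n)$. With (5.1), this gives

$$Y=Sg_n+Z(\theta^*-\theta_n)+\varepsilon+o(1)$$

in the Euclidean norm of $\mathbb R^n$. By part 3 of Proposition 2, $n^{-1}Z^TAZ\to J$ in probability and $Z^TASg_n=o_P(\sqrt n)$. Conditioning on the design also gives $Z^TA\varepsilon=\mathbf U^T\varepsilon+o_P(\sqrt n)$. Since $Z\theta_n=0$ and $J$ has rank $d-1$, the pseudo-inverses converge. Hence

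$$\hat\theta-\theta^*=n^{-1}J^+\mathbf U^T\varepsilon+o_P(n^{-1/2}). \tag{5.3}$$

*The length.* Put $b^*=n^{-1}\sum g_n'(T_i)$ and $F(u,\theta)=\sum_i\{u'(X_i^T\theta)-w_iu(X_i^T\theta)\}$. Then

$$\begin{aligned}n(\hat b-b^*)={}&w^T\varepsilon+\langle\ell-S^*w,\tilde g-g_n\rangle\\&+\{F(\tilde g,\hat\theta)-F(\tilde g,\theta_n)\}-\{F(g_n,\theta^*)-F(g_n,\theta_n)\}.\end{aligned} \tag{5.4}$$

By Lemma 2, (5.1) and (5.3), each term in braces is $O_P(\sqrt n+|w|)$. Part 1 of Proposition 2 and $r_n\ge cn^{-1/2}$ show that (5.4) is $O_P(nr_n)$. This proves part 1 of the theorem.

Now let $\mathcal I(\theta^*)<\infty$ and $g_n=g$. For $u=g$ or $u=\tilde g$, Lemma 2 and part 2 of Proposition 2 give

$$F(u,\theta)-F(u,\theta^*)=n\Lambda(u)^T(\theta-\theta^*)+o_P(\sqrt n),$$

uniformly in $|\theta-\theta^*|\le M/\sqrt n$. By (5.2), $\Lambda(\tilde g)\to\Lambda(g)$. So (5.4) becomes

$$\hat b-b^*=n^{-1}\sum_i\rho(T_i)\varepsilon_i+\Lambda(g)^T(\hat\theta-\theta^*)+o_P(n^{-1/2}).$$

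Together with (5.3), this is the expansion in part 2.

*Efficiency.* Perturb $\theta^*$ in a direction $v\perp\theta^*$, $g$ in a direction $u\in H$, and $\log p$ in a bounded centered direction $\phi$. The score of this path is

$$\phi(X)+\sigma^{-2}\varepsilon\{u(T)+g'(T)v^TX\}.$$

By Lemma 2, the derivative of $\beta$ along the path is

$$E\phi\nabla f+\theta^*Eu'(T)+bv+\theta^*\Gamma(g)^Tv .$$

This equals the covariance of the score with the stated influence function, because $E\rho(T)u(T)=Eu'(T)$, $E(U\mid T)=0$ and $E[Ug'(T)X^T]=J$. Each coordinate of the influence function lies in the closed span of the scores. It is therefore the efficient one.

*The lower bound.* Choose $u$ with $\|u\|\le1$, $\|u\|_q^2\le1/n$ and $\int u'q\ge r_n/2$. For the links $g$ and $g+\eta u$, the values of $\beta$ are at least $\eta r_n/2$ apart. The Kullback–Leibler divergence of the two sample laws is at most $\eta^2/(2\sigma^2)$. Part 3 follows from the two-point bound (Tsybakov, 2009, Theorem 2.2). ∎

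### 5.2 Proofs of Propositions 1 and 2

**Proof of Proposition 1:** Let $\theta_0\in\Theta_n$ be nearest to $\theta^*$. With probability tending to one, $\mathcal C_{\theta_0}$ contains $(g(X_i^T\theta_0))_i$, which is within distance $C$ of $E(Y\mid X_1,\dots,X_n)$. We claim that, uniformly in $\theta\in\Theta_n$,

$$\operatorname{dist}(\mathcal C_{\theta_0},\mathcal C_\theta)\ge c\sqrt n\,|\theta-\theta_0|-O_P(1). \tag{5.5}$$

Let $u_0$ and $u$ define points of the two sets. By the uniform law we may assume that $Eu_0'(T)$ and $Eu'(X^T\theta)$ are at least $G_0/4$. Replacing $\theta_0$ by $\theta^*$ in the argument of $u_0$ costs $O(1)$ in (5.5). Put $\Delta(x)=u(x^T\theta)-u_0(x^T\theta^*)$.

First let $|\theta-\theta^*|\le\eta$ with $\eta$ small. Then $Eu'(T)\ge G_0/8$. Let $U_u$ and $J_u$ be defined like $U$ and $J$, with $u$ in place of $g$. By compactness, $J_u\ge cI$ on $\theta^{*\perp}$ for all such $u$. By (5.1),

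$$E[U_u\Delta(X)]=J_u(\theta-\theta^*)+O(|\theta-\theta^*|^{3/2}).$$

This has norm at least $c|\theta-\theta^*|$ for small $\eta$. The uniform law and the Cauchy–Schwarz inequality give (5.5).

Next let $|\theta-\theta^*|\ge\eta$. If $\Delta=0$ almost everywhere on $\{p>0\}$, then $\nabla\Delta=0$ almost everywhere there. Taking expectations gives $\theta Eu'(X^T\theta)=\theta^*Eu_0'(T)$, which forces $\theta=\theta^*$. By compactness, therefore, $E\Delta(X)^2\ge c$, and the uniform law again gives (5.5).

Let $D$ be the distance in (5.5). By convexity, $\theta$ can beat $\theta_0$ only if the component of $\varepsilon$ along the segment joining the closest points is at least $D/2-C$. There are $O(j^{d-1})$ points of $\Theta_n$ within $j/\sqrt n$ of $\theta_0$. Summing Gaussian tails gives $\operatorname{rad}(\theta_0)=O_P(n^{-1/2})$. One of any two points beats the other, so

$$|\tilde\theta-\theta_0|\le\max\{\operatorname{rad}(\tilde\theta),\operatorname{rad}(\theta_0)\}=\operatorname{rad}(\theta_0).\qquad∎$$

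Proposition 2 needs two lemmas.

**Lemma 3** *$n\|u\|_q^2\le O_P(1)\,(|Su|^2+\|u\|^2)$, uniformly in $u\in H$.*

**Proof:** Let $\|u\|=1$. Let $P$ be the law of $T$ and $P_n$ the empirical law of the $T_i$. For $0<s\le1/2$, partition $[-R,R]$ into at most $C/s$ cells $B$ of length at most $s$. If $|u|>s$ somewhere in a cell, then $|u|>s/2$ throughout it. Hence

$$P(|u|>s)\le2P_n(|u|>s/2)+\sum_B(P(B)-2P_n(B))_+ .$$

By Chernoff's bound each summand has mean at most $P(B)e^{-nP(B)/8}\le3/n$. Integrating against $2s\,ds$ gives $\|u\|_q^2\le8P_nu^2+W_n$, where $W_n\ge0$ does not depend on $u$ and $EW_n\le C/n$. Finally $nP_nu^2\le2|Su|^2+C$ by (5.1). ∎

The next lemma adapts the convergence of minimax weights in Hirshberg and Wager, 2021, Theorem 1, to a moving index.

**Lemma 4** *Let $a_n\to a$ in $L^2(q)$ and $\mathbf a=(a_n(T_i))_i$. Let $l$ be a random element of $H$. Suppose that $\zeta_n=n^{-1/2}(l-S^*\mathbf a)$ is a tight sequence in $H_0$ plus $o_P(1)$. Then $z=ASl$ satisfies*

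$$|z-\mathbf a|^2+\|l-S^*z\|^2=o_P(n).$$

**Proof:** Put $v=n^{-1/2}(l-S^*z)$ and $e=n^{-1/2}(z-\mathbf a)$. Then $Sv=n^{-1/2}z$ and $\zeta_n=v+S^*e$. For $\phi\in H$, taking the inner product of $\zeta_n$ with $v-n^{-1/2}\phi$ gives

$$\|v\|^2+|e|^2=\langle\zeta_n,v\rangle+n^{-1/2}\langle v-\zeta_n,\phi\rangle-n^{-1/2}e^T(\mathbf a-S\phi).$$

The choice $\phi=0$ shows that $\|v\|$ and $|e|$, and hence $|Sv|$, are $O_P(1)$. Lemma 3 gives $\|v\|_q=o_P(1)$, so $\langle\zeta_n,v\rangle=o_P(1)$ by (5.2).

For fixed $\phi$ the second term on the right is $o_P(1)$, and $n^{-1/2}|\mathbf a-S\phi|\to\|a-\phi\|_q$ in probability. The last quantity can be made arbitrarily small, since $H$ is dense in $L^2(q)$. ∎

**Proof of Proposition 2:** *Part 1.* Put $u=\ell-S^*w$. Then $w=Su$, and the value of (2.1) is $V=|Su|^2+\|u\|^2=\langle\ell,u\rangle$. By Lemma 2, the uniform law and the definition of $r_n$,

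$$V=n\int u'q+O_P(\sqrt n)\|u\|\le nr_n\max(\|u\|,\sqrt n\|u\|_q)+O_P(\sqrt n)\|u\|.$$

Lemma 3 now gives $V\le O_P(nr_n)\sqrt V$.

For parts 2 and 3 we apply Lemma 4. In both cases $\zeta_n=n^{-1/2}\sum\xi_n(X_i)$, where $\xi_n(X)$ converges in mean square to a centered $H_0$-valued variable. By the central limit theorem in Hilbert space, $\zeta_n-E\zeta_n$ has the required form. It remains to show that $\sqrt nE\xi_n$ is within $o(1)$ of a compact subset of $H_0$.

We use two facts. First, by (5.1),

$$k_{X^T\theta_n}-k_T=X^T(\theta_n-\theta^*)\dot k_T+O(n^{-3/4}).$$

Second, the elements $E[Wk_T]$ and $E[W\dot k_T]$ with $E|W|\le C$ lie in a fixed compact subset of $H_0$. Indeed, they lie in a multiple of the closed absolutely convex hull of the compact set $\{k_t,\dot k_t:t\in\Sigma\}$.

*Part 2.* Take $l=\ell$ and $a_n=\rho$, so that $\xi_n=\dot k_{X^T\theta_n}-\rho(T)k_{X^T\theta_n}$. Since $E\dot k_T=E\rho(T)k_T$,

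$$E\xi_n=E(\dot k_{X^T\theta_n}-\dot k_T)-E\rho(T)(k_{X^T\theta_n}-k_T).$$

The first term is handled by Lemma 2, because the coordinates of $\Gamma$ lie in $H_0$. The second is handled by the two facts.

*Part 3.* Put $\Pi=I-\theta_n\theta_n^T$, $l=S^*Z^j$ and $a_n(t)=\tilde g'(t)(\Pi\mu(t))^j$. Then $z=Z^j-AZ^j$ and $\xi_n\to U^jk_T$. Also

$$E\xi_n=E\big[(\tilde g'(X^T\theta_n)-\tilde g'(T))(\Pi X)^jk_{X^T\theta_n}\big]+E\big[\tilde g'(T)(\Pi(X-\mu(T)))^j(k_{X^T\theta_n}-k_T)\big].$$

The first bound of Lemma 2 and the two facts handle both terms. Finally, $Z^j-\mathbf a=\mathbf U^j+o(\sqrt n)$ and $l-S^*z=S^*AZ^j$. ∎

### 5.3 Proof of Theorem 2

The following inequality is of the type studied by Lions and Villani, 1995. Quotients are set to zero where their denominator vanishes.

**Lemma 5** *Let $q\ge0$ belong to $H^2(\mathbb R)$ and be supported in an interval of length $l$. Then $\|q'^2/q\|_2\le3\|q''\|_2$ and $\int q'^2/q\le3\sqrt l\,\|q''\|_2$.*

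**Proof:** For $\eta>0$, integrating the derivative of $q'^3/(q+\eta)$ gives

$$\int\frac{q'^4}{(q+\eta)^2}=3\int\frac{q'^2q''}{q+\eta}.$$

Apply the Cauchy–Schwarz inequality and let $\eta\downarrow0$. A second application gives the other claim. ∎

**Part 1.** Lemma 5 gives $\mathcal I(\theta)^2\le18R\|p_\theta''\|_2^2$. Apply Lemma 1 with $s=4$, first to surface measure. If the Borel set $\{\theta:p_\theta\notin H^2\}$ had dimension greater than 4, a Frostman measure on it would contradict the same lemma.

**Part 2.** We use directions that are well approximated by integer vectors, as Kaufman and Mattila, 1975 did for projections of sets. For $\kappa>1$ consider the $y\in\mathbb R^{d-1}$, indexed by $2,\dots,d$, such that

$$\max_{i\ge2}|m_1y_i-m_i|\le m_1^{1-\kappa}$$

for infinitely many $m\in\mathbb Z^d$ with $m_1\ge1$. By Dirichlet's theorem every $y$ has this property if $\kappa\le d/(d-1)$. For $\kappa\ge d/(d-1)$, these $y$ form a set of dimension $d/\kappa$ in every open cube (Jarník, 1931). Let $W_\kappa$ consist of the directions $(1,y)/|(1,y)|$ for such $y\in(1/2,1)^{d-1}$.

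Given $\kappa_0>1$ and $B>0$, put

$$Q_j=2^j,\qquad M_j=j^BQ_j^{\kappa_0-1},\qquad\mathcal M_j=\mathbb Z^d\cap\big([Q_j/2,Q_j)\times[0,Q_j)^{d-1}\big).$$

If $\theta\in W_\kappa$ with $\kappa>\kappa_0$, then for infinitely many $j$ there are $m\in\mathcal M_j$ and $\lambda$ with

$$\lambda\asymp j^BQ_j^{\kappa_0},\qquad|\lambda\theta-M_jm|\le Cj^BQ_j^{\kappa_0-\kappa}=o(1). \tag{5.6}$$

To see this, take $\lambda=M_jm_1|(1,y)|$.

Choose $\kappa_0=d/4$ and $B=d+1$. Let $\chi$ be a smooth probability density on the unit ball, and let

$$\Phi_j(x)=\sum_m\prod_i\Big(1-\frac{|m_i|}{2Q_j}\Big)_+e^{im^Tx}$$

be the Fejér kernel, so that $0\le\Phi_j\le(2Q_j)^d$. Define

$$\varphi_j(x)=\tau_j\,j^{3d}\chi\big(j^3(x-e_1/j)\big)\Phi_j(M_jx),\qquad\tau_j=j^{-2d}Q_j^{-d/2}.$$

The transform $\hat\chi$ decays faster than any power, and $M_j$ grows exponentially. Hence $\int\varphi_j=\tau_j(1+o(1))$, and under (5.6) we have $|\hat\varphi_j(\lambda\theta)|\ge\tau_j(2^{-d}-o(1))$. Also

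$$\|\varphi_j\|_2^2\le\|\varphi_j\|_\infty\int\varphi_j\le Cj^{-d}.$$

For large $j_0$ the supports of the $\varphi_j$, $j\ge j_0$, have disjoint projections on every $\theta$ with $\theta_1\ge d^{-1/2}$. This includes all of $W_\kappa$. Let $p$ be proportional to $\sum_{j\ge j_0}\varphi_j$; it satisfies Assumption 1.

Take a smooth $u$ equal to $\sin(\lambda t+\phi)$ on the projection of the $j$th support and to zero on the other projections. With a suitable phase $\phi$,

$$\mathcal I(\theta)\ge c\lambda^2|\hat\varphi_j(\lambda\theta)|^2/\tau_j\ge c\lambda^2\tau_j\ge cj^2$$

for infinitely many $j$. Thus $\mathcal I=\infty$ on $W_\kappa$ for all $\kappa>d/4$. Since $d/4\ge d/(d-1)$, these sets have dimension $d/\kappa$, which tends to 4.

**Part 3.** By Lemma 1, $p_\theta\in H^\gamma$ for almost every $\theta$, where $\gamma=(d-1)/2$. Fix such a $\theta$ and write $q=p_\theta$. Let $\|u\|\le1$ and $\|u\|_q\le\delta\le1/2$. We must bound $\int u'q$ by $C\delta^{2(1+\gamma)/(4+\gamma)}$, with an extra factor $\log(1/\delta)$ when $\gamma=1/2$.

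**Lemma 6** *Let $\|u\|\le1$, $E\subset[-R,R]$ and $\int_Eu^2\le e^2$. Then every function $D$ satisfies*

$$\int_E|u'D|\le C\big(e\,\|D\|_\infty\|D\|_2\big)^{1/2}.$$

**Proof:** For $0<s\le1/2$, split $[-R,R]$ into at most $C/s$ intervals on which $u'$ oscillates by at most $s/2$. On an interval meeting $\{|u'|>s\}$, the function $u$ is monotone with $|u'|\ge s/2$. The set $\{|u|\le\eta\}$ has length at most $4\eta/s$ there. With $\eta=(es)^{2/3}$ we get

$$|E\cap\{|u'|>s\}|\le C\eta s^{-2}+e^2\eta^{-2}\le Ce^{2/3}s^{-4/3}.$$

For $s>1/2$ this set is empty. Consequently

$$\int_E|u'D|\le C\int_0^\infty\min\big(\|D\|_\infty e^{2/3}s^{-4/3},\ \|D\|_2\,e^{1/3}s^{-2/3}\big)\,ds,$$

and the last integral equals $6(e\|D\|_\infty\|D\|_2)^{1/2}$. ∎

Apply the lemma with $E=\{q>s\}$, $D=1_E$ and $e=\delta/\sqrt s$, and integrate over $0<s<\tau$. This controls the low part of the density:

$$\int|u'|\min(q,\tau)\le C\delta^{1/2}\tau^{3/4}. \tag{5.7}$$

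*The cases $\gamma=1$ and $\gamma=3/2$.* Define $h$ by $\delta=h^{2+\gamma/2}$, and take $\tau=h^\gamma$. Then (5.7) is $Ch^{1+\gamma}$. Let $q_h$ be the convolution of $q$ with a smooth, even, compactly supported probability kernel of bandwidth $h$. By Plancherel's theorem,

$$\|q-q_h\|_2\le Ch^\gamma,\qquad\|q'-q_h'\|_2\le Ch^{\gamma-1},\qquad\|q_h''\|_2\le Ch^{\gamma-2}.$$

On $\{q>\tau\}$ we have $q_h/q\le1+|q-q_h|/\tau$. Lemma 5, applied to $q_h$, gives

$$\int_{q>\tau}\frac{q'^2}q\le\frac{2\|q'-q_h'\|_2^2}\tau+2\Big\|\frac{q_h'^2}{q_h}\Big\|_2\Big(\sqrt{2R}+\frac{\|q-q_h\|_2}\tau\Big)\le Ch^{\gamma-2}.$$

Therefore

$$\Big|\int u'(q-\tau)_+\Big|=\Big|\int_{q>\tau}uq'\Big|\le C\delta h^{\gamma/2-1}=Ch^{1+\gamma}.$$

Since $h^{1+\gamma}=\delta^{2(1+\gamma)/(4+\gamma)}$, the bound follows.

*The case $\gamma=1/2$.* The target is $C\delta^{2/3}\log(1/\delta)$. By (5.7), the part of $q$ below the level $\delta^{2/9}$ contributes $C\delta^{2/3}$. The part above the level $1/\delta$ has mass at most $\delta\|q\|_2^2$. Between these levels there are $O(\log(1/\delta))$ dyadic layers

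$$a=\min(q,2\tau)-\min(q,\tau),\qquad\tau\ge\delta^{2/9}.$$

We show that each contributes $C\delta^{2/3}$.

A layer vanishes outside $E=\{q>\tau\}$, and $\int_Eu^2\le e^2$ with $e=\delta/\sqrt\tau$. It is a 1-Lipschitz function of $q$, so $\|a\|_{H^{1/2}}\le C$. Put $h=\delta^{2/3}/\tau\le\delta^{4/9}$ and $D(t)=a(t+h)-a(t-h)$. Then $\|D\|_\infty\le\tau$ and $\|D\|_2\le Ch^{1/2}$.

Replace $u'$ by its symmetric difference quotient. Since $|s-h^{-1}\sin(sh)|\le C|s|^{5/2}h^{3/2}$, Plancherel's theorem gives

$$\int u'a=-\frac1{2h}\int uD+O(h^{3/2}).$$

Now $D(t)=0$ unless $t+h\in E$ or $t-h\in E$. Also $u(t\pm h)=u(t)\pm hu'(t)$, up to an error of $L^2$ norm at most $h^2$. By Lemma 6,

$$\int|uD|\le\sum_\pm\int_E|u(t\pm h)D(t\pm h)|\,dt\le C\big\{eh^{1/2}+h(e\tau h^{1/2})^{1/2}+h^{5/2}\big\}.$$

It follows that

$$\Big|\int u'a\Big|\le C\big\{\delta(\tau h)^{-1/2}+\delta^{1/2}(\tau h)^{1/4}+h^{3/2}\big\}\le C\delta^{2/3}.$$

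**Part 4.** A *string* with base $z$ and axis $e_i$ consists of the balls with centers $z+e_i/\log j$ and radii $h_j=1/(j\log^3j)$, $j\ge j_0$. The $j$th ball carries the uniformly spread mass

$$\pi_j=h_j^{d/2}j^{-1/2}/\log j .$$

Both $\sum\pi_j$ and $\sum\pi_j^2h_j^{-d}$ are finite. Consecutive centers are at distance of order $h_j\log j$. So for large $j_0$ the balls with doubled radii have disjoint projections whenever $|\theta_i|\ge d^{-1/2}$.

We need several strings so that one of them is unobstructed in each direction. Choose $d(2d-1)$ bases in the open cube with algebraically independent coordinates, and assign $2d-1$ of them to each axis. Any $d$ differences of bases that form the edges of a forest are linearly independent. Indeed, their determinant is a nonzero integer polynomial in the coordinates.

Hence there is $\eta>0$ with the following property. For every unit $\theta$, the graph that joins $z$ and $z'$ when $|(z-z')^T\theta|<\eta$ contains no forest with $d$ edges. It thus has at most $2d-2$ non-isolated vertices. Take $j_0$ so large that each doubled string lies in the cube and within $\eta/3$ of its base. Let $p$ be the normalized sum of the strings.

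For any $\theta$, choose $i$ with $|\theta_i|\ge d^{-1/2}$ and an isolated base with axis $e_i$. Let $s_j$ be the projected centers of its string. Fix $\phi\in C_c^\infty(-2,2)$ with $\phi(t)=t$ on $[-1,1]$, and put

$$u(t)=\sum_{N\le j<2N}h_j^2\,\phi\big((t-s_j)/h_j\big).$$

Then $\|u\|\le C$, and

$$\int u^2p_\theta\le CN\pi_Nh_N^4\le CN^{-(d+7)/2},\qquad\int u'p_\theta\ge cN\pi_Nh_N\ge N^{-(d+1)/2}(\log N)^{-C}.$$

The choice $N=\lceil n^{2/(d+7)}\rceil$ completes the proof. ∎

### 5.4 Proof of Theorem 3

Put $\gamma=4\alpha-1\in[0,1]$. Since $\omega_\theta$ is monotone and $\omega_\theta(2\delta)\le2\omega_\theta(\delta)$, a direction lies outside $E_\alpha$ exactly when $\omega_\theta(\delta)=O(\delta^{2\alpha})$.

**Part 1.** Every $p_\theta$ is bounded, so (5.7) shows that $E_{1/4}$ is empty. For the other claims we may assume $0<2\gamma\le d-1$. This implies $d-1-d\alpha>0$.

Consider first the directions with $\theta_i\ge\eta>0$ for all $i$, and put $t_\theta=\sum\theta_i\ge1$. Then $p_\theta(t)\asymp(t_\theta-|t|)_+^{d-1}$. Use a smooth partition of unity on $(-t_\theta,t_\theta)$ consisting of one interior function and the functions

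$$\chi\big(2^j(t_\theta\pm t)\big),\qquad j\ge2,\quad\chi\in C_c^\infty(1/2,2).$$

At the left end, put $r=2^{-j}$, $x_0=(-1,\dots,-1)$ and

$$\varphi^{j,-}(y)=p(x_0+ry)\,1\{y\in[0,2/\eta]^d\}.$$

Define $\varphi^{j,+}$ in the same way at the opposite vertex. These functions do not depend on $\theta$, and they are bounded in $L^2$. For $0<s<2$,

$$p_\theta(-t_\theta+rs)=r^{d-1}\varphi^{j,-}_\theta(s).$$

Let $\|u\|\le1$ and $\int u^2p_\theta\le\delta^2$. Let $u_j(s)$ be $u(-t_\theta+rs)$ times a fixed smooth cutoff that equals 1 on $[1/2,2]$ and is supported in $(1/4,4)$. Then $\|u_j\|_2\le C\delta r^{-d/2}$ and $\|u_j\|\le C$. By interpolation,

$$\|u_j\|_{H^{1-\gamma}}\le C(\delta r^{-d/2})^{2\alpha}.$$

The corresponding piece of $\int u'p_\theta$ is

$$r^{d-1}\int u_j'\,\chi\varphi_\theta^{j,-}\le C\delta^{2\alpha}r^{d-1-d\alpha}\|\varphi_\theta^{j,-}\|_{H^\gamma}.$$

The right end is symmetric, and the interior piece is bounded in the same way without rescaling. Thus

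$$\omega_\theta(\delta)\le C\delta^{2\alpha}\Big(\|p_\theta\|_{H^\gamma}+\sum_{j,\pm}2^{-j(d-1-d\alpha)}\|\varphi_\theta^{j,\pm}\|_{H^\gamma}\Big).$$

By Lemma 1 with $s=2\gamma$, the expression in parentheses is integrable against every admissible $\nu$. It is therefore finite outside a null set of dimension at most $2\gamma=8\alpha-2$. Letting $\eta\downarrow0$ and reflecting coordinates covers all directions with no zero coordinate.

The remaining directions form a null set. If exactly $k\ge2$ coordinates are nonzero, apply the dimension bound just proved to the corresponding $k$-dimensional marginal of $p$. That bound is trivial when $2\gamma>k-1$. Only finitely many directions have $k=1$.

**Part 2.** The sets $E_\alpha$ increase with $\alpha$, so when $d=2$ it suffices to consider $\alpha<1/2$. Then $\kappa_0=d/(2\gamma)>1$ in all cases. Use the notation of (5.6) with this $\kappa_0$ and $B=3/\gamma$.

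Products of Rudin–Shapiro polynomials (Rudin, 1959) provide signs $\epsilon_m$ such that

$$\Big|\sum_{m\in\mathcal M_j}\epsilon_me^{im^Tx}\Big|\le(2Q_j)^{d/2}\quad\text{for all }x.$$

Let $\chi\ge0$ be a nonzero smooth function supported in the cube. On the cube, let $p$ be proportional to

$$1+\chi(x)\sum_{j\ge1}j^{-2}Q_j^{-d/2}\sum_{m\in\mathcal M_j}\epsilon_m\cos(M_jm^Tx).$$

If $\|\chi\|_\infty$ is small, $p$ is bounded above and away from zero.

The frequencies $\pm M_jm$ form a 1-separated set. Each frequency at level $j$ is at distance at least $cM_j$ from all the others; for different levels, compare first coordinates. Under (5.6), the other frequencies therefore contribute $O(M_j^{-N})$ to $\hat p(\lambda\theta)$, for every $N$. The constant term contributes $O(\lambda^{-d})$, because all coordinates of $\theta$ are bounded away from zero. Hence

$$|\hat p(\lambda\theta)|\ge cj^{-2}Q_j^{-d/2}\ge cj\lambda^{-\gamma}.$$

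Take $u(t)=\lambda^{-2}\sin(\lambda t+\phi)$ with a suitable phase, cut off smoothly outside $[-R,R]$. Then $\|u\|\le C$, and with $\delta=\lambda^{-2}$,

$$\omega_\theta(\delta)\ge c\lambda^{-1}|\hat p(\lambda\theta)|\ge cj\,\delta^{2\alpha}.$$

This holds for infinitely many $j$, so $W_\kappa\subset E_\alpha$ for every $\kappa>\kappa_0$.

If $2\gamma\le d-1$, then $\dim W_\kappa=d/\kappa$ tends to $2\gamma$ as $\kappa\downarrow\kappa_0$. Otherwise $d=2$ and $\kappa_0<2$, and $W_2$ is an arc by Dirichlet's theorem. ∎
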